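# A superpolynomial lower bound for high-accuracy convex blackbox optimization with an unknown scaling of the variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Blackbox solvers rescale each variable as they run, in the hope of doing as well as if the right scale had been supplied. This work asks whether that is possible when the right scale is nonlinear. The objective is $g(\phi_1(x_1),\dots,\phi_n(x_n))$ on a box, where $g$ is convex and Lipschitz, each $\phi_j$ is increasing, and all are unknown. When the $\phi_j$ are known, accuracy $\epsilon$ is reached with a number of evaluations polynomial in $n$ and $\log(1/\epsilon)$. We prove that no such bound holds for unknown smooth scalings. For every fixed $s\ge2$, any randomized algorithm needs $n^{\Omega(\sqrt{\log n})}$ evaluations in the worst case to reach accuracy $2^{-n}$. This remains true when evaluations return derivatives and every $\phi_j$ is within $2^{-n^{1/3}}$ of the identity in the $C^s$ norm. Two further results show the role of regularity. Scalings with one break per variable can force exponentially many function values at low accuracy. Analytic scalings with known bounds can be handled with polynomially many comparisons.

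## 1 Introduction

The scale on which the variables are expressed often decides whether an optimization method succeeds. With a blackbox, the right scale is seldom known, and the solver must discover it. Audet et al. (2016) give the mesh adaptive direct search algorithm one mesh size per variable, and update these sizes from the successful steps. Individual step sizes are also used by Lucidi and Sciandrone (2002). Kunstner et al. (2023) prove that good ones can be learned for smooth strongly convex functions.

A scaling that changes during the run can do more than correct the units. It can follow a nonlinear scale, in the way that a mesh size proportional to $x_j$ follows $\log x_j$. This matters because many design problems become convex after each variable is transformed separately (Boyd et al. 2007). Learning such transformations is also a standard heuristic in Bayesian optimization (Snoek et al. 2014). Hence the question: if a problem is convex once each variable is suitably rescaled, can an algorithm that does not know the scales solve it with the polynomial effort of convex optimization?

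There are reasons to expect so. Convex functions can be minimized with polynomially many values, and unknown units only enter through a logarithm (Nemirovski and Yudin 1983; Grötschel et al. 1988). An unknown increasing transformation of the output has no effect on methods based on comparisons (see Scheinberg and Xiong 2026). Finally, an unknown scaling consists of only $n$ functions of one variable. What is learned at one value of a variable can be reused at every trial point that shares this value.

The main result of the present work is that the answer is no. For any fixed order of smoothness, and for scalings extremely close to the identity, reaching accuracy $2^{-n}$ takes $n^{\Omega(\sqrt{\log n})}$ evaluations in the worst case. The bound holds for all randomized algorithms, with or without derivatives, and so for every dynamic scaling rule. Two shorter results treat rougher and smoother scalings. Piecewise linear scalings are exponentially hard for methods that use function values only. Scalings that extend to a known complex neighbourhood of the interval, with known upper and lower bounds on the modulus of the derivative, admit a polynomial direct search.

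Functions that are convex in unknown coordinates are called hidden convex. Under smoothness or weak convexity assumptions, gradient methods minimize them at rates polynomial in $1/\epsilon$ (Fatkhullin et al. 2024; Tyurin et al. 2026), and there are online counterparts (Ghai et al. 2022; Barakat et al. 2026). These rates do not decide whether a logarithmic dependence on the accuracy is possible. Fatkhullin et al. (2025) prove NP-hardness when the objective and the constraints require different transformations. We know of no earlier superpolynomial lower bound for a single transformation that acts on each variable separately.

Several tools come from elsewhere. Releasing information one piece at a time through a maximum is classical (Nemirovski and Yudin 1983). Tracking formal linear forms in place of hidden values is in the spirit of generic group lower bounds (Shoup 1997). The use of generic coefficients to exclude coincidences among projections was suggested by Matoušek et al. (2008). The algorithm for analytic scalings combines the pyramid construction of Yudin and Nemirovski (see Grötschel et al. 1988, Sect. 4.3) with an ellipsoid method in a space of maps, as in Papadimitriou and Roughgarden (2008) and Zhang et al. (2025).

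Section 2 states the main theorem and outlines its proof. The hard problems are built in Sect. 3 and analyzed in Sect. 4. Section 5 treats piecewise linear and analytic scalings, and Sect. 6 discusses what remains open. Two technical lemmas are proved in the appendix.

**Notation** The Euclidean norm is $\|\cdot\|$, and $e_j$ is the $j$-th coordinate vector. The norm $\|\cdot\|_{C^s}$ is the largest supremum on $[-1,1]$ of the absolute values of the derivatives of orders $0,\dots,s$. Superscripts on $\phi$, $k$, $w$, $x$, $W$ and $Z$ are indices.

## 2 Convex problems with an unknown scaling

### 2.1 The problem and the main result

Consider the problem

$$f^*=\min_{x\in X} f(x),\qquad X=[-1,1]^n,\qquad f(x)=g(\phi(x)),\tag{1}$$

where $\phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$. Each $\phi_j$ is continuous and strictly increasing, and $g$ is convex and 1-Lipschitz on the box $\phi(X)$. The map $\phi$ is called the *scaling*.

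An algorithm chooses trial points in $X$, adaptively and possibly at random, with no limit on its computations. It *reaches accuracy* $\epsilon$ if some trial point satisfies $f(x)\le f^*+\epsilon$. A *local evaluation* at $x$ returns the germ of $f$ at $x$. It includes the value and all derivatives or generalized gradients that exist there.

**Theorem 2.1** *For every integer $s\ge2$ there is a constant $c>0$ such that the following holds for all sufficiently large $n$. For any randomized algorithm making at most $n^{c\sqrt{\log n}}$ local evaluations, there is a problem (1) with infinitely differentiable scaling and*

$$\|\phi_j-\mathrm{id}\|_{C^s}\le 2^{-n^{1/3}},\qquad j=1,\dots,n,$$

*on which the algorithm reaches accuracy $2^{-n}$ with probability less than $1/2$.*

In particular, no algorithm solves all problems (1) with $\|\phi_j-\mathrm{id}\|_{C^s}\le1/2$ in a number of evaluations polynomial in $n$ and $\log(1/\epsilon)$.

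### 2.2 High-level description of the proof

The obstacle to a lower bound is that the algorithm can measure the scaling. Where $g$ is linear, varying one variable displays $\phi_j$. Even the zero set of an additive relation among three variables determines their scales up to affine maps, as in conjoint measurement (Luce and Tukey 1964). The construction uses three devices to make such measurements costly.

First, the scaling is a sum of random layers of rapidly decreasing size, and the objective encodes an ordered list of tests. Each test asks that a linear relation hold approximately. A layer becomes visible in a relation only when the relation already holds to the precision of the previous layer.

Second, the relations have generic coefficients. Each unpredictable failure of a relation then forces a new, independent measurement for every earlier relation at the next layer. With $B$ variables and $K$ layers, the variables must take at least $\binom{B-1}{K}$ different values in total.

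Third, each variable is replaced by a copy of the whole construction at a much finer scale. The variables of a copy must be nearly equal before anything can be measured in it. Measurements made at one position are therefore useless at another, and the costs multiply along a tree.

## 3 A family of hard problems

### 3.1 Parameters and coefficients

Fix $s\ge2$. Throughout Sects. 3 and 4, $K$ is an integer larger than a suitable constant depending only on $s$. Set

$$B=(s+4)^K,\quad n=B^K,\quad M=K^2,\quad G=\binom{B-1}{K},\quad Q=\lfloor n^{K/3}\rfloor,\quad \Lambda=2^{n^3}.$$

Here $Q$ is the budget of evaluations. Since $((B-1)/K)^K\le G\le B^K$, we have $\sqrt n\le G\le n$. Define the scales

$$\rho_1=2^{-n^4},\qquad \rho_{m+1}=\rho_m^{s+4}\quad(1\le m\le M),$$

so that $\rho_{M+1}=2^{-n^5}$. Any fixed polynomial in $n$ and $Q$ is smaller than $\Lambda$, and any fixed power of $\Lambda$ is $o(1/\rho_1)$.

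Given vectors $a_1,\dots,a_{B-1}\in\mathbb R^B$ and a tuple $k=(k_1,\dots,k_B)$ of distinct indices in $\{1,\dots,n\}$, call

$$w_i(k)=\sum_{c=1}^B a_{ic}\,e_{k_c}\in\mathbb R^n$$

a *pattern*. The next lemma, proved in the appendix, fixes the vectors $a_i$.

**Lemma 3.1** *There exist linearly independent $a_1,\dots,a_{B-1}\in\mathbb R^B$, each with zero sum and $\|a_i\|_1\le2B$, and a nonempty set $\mathcal M$ of at most $2^{n^{3/2}}$ real numbers with absolute values in $[1/\Lambda,\Lambda]$, with the following properties.*

*(i) If a pattern $w$ is outside the span of a set of patterns, then some $\delta$ with $\|\delta\|_\infty\le\Lambda^2$ is orthogonal to this set and satisfies $\delta^Tw=1$.*

*(ii) If the patterns $w_{i_t}(k^t)$, $t=0,\dots,r$, form a minimal linearly dependent family, then there are $\mu_0,\dots,\mu_r\in\mathcal M$ such that, for all indices $i$ and $l$,*

$$\sum_{t:\,i_t=i}\mu_t\,w_l(k^t)=\sum_{t=0}^r\nu_t\,w_{i_t}(k^t)\tag{2}$$

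*for some real numbers $\nu_t$ with $|\nu_t|\le\Lambda$.*

### 3.2 The random scaling

Identify the $n$ variables with the leaves of the complete $B$-ary tree of height $K$, whose root has depth 0. For a node $v$, let $j(v)$ be its leftmost leaf. The children of an internal node $v$ are $v_1,\dots,v_B$.

Let $S$ be a fixed nondecreasing $C^\infty$ function, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $1\le m\le M$ and each node $u$ of depth $\lceil m/K\rceil$, define the *layer*

$$\psi_{u,m}(t)=\rho_m^{s+2}\sum_p \xi_{u,m,p}\,S(t/\rho_m-p).$$

The sum runs over the integers $p$ for which the *cell* $[p\rho_m,(p+1)\rho_m]$ lies in $[-2,2]$. The coefficients $\xi_{u,m,p}$ are independent standard normal variables, and $\xi$ denotes the vector of all of them.

For a leaf $j$, let $u(j,m)$ be the node of depth $\lceil m/K\rceil$ on the path from the root to $j$. Set

$$\phi_j^m(t)=t+\sum_{m'=1}^{m}\psi_{u(j,m'),m'}(t)\quad(0\le m\le M),\qquad \phi=\phi^M.$$

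Thus all leaves below a node of depth $h$ share the same function $\phi_j^m$ when $m\le hK$.

Let $\mathcal B$ be the event that $|\xi_{u,m,p}|\le\rho_m^{-1/3}$ for all indices. There are at most $4n/\rho_m$ coefficients for each $m$, so the Gaussian tail bound gives $\Pr(\mathcal B)\to1$ as $K\to\infty$. On $\mathcal B$ we have $\|\psi_{u,m}\|_{C^s}=O(\rho_m^{5/3})$, and therefore

$$\|\phi_j-\phi_j^m\|_{C^s}\le\rho_{m+1}^{3/2},\qquad 0\le m\le M.\tag{3}$$

In particular $\|\phi_j-\mathrm{id}\|_{C^s}\le\rho_1$, and every $\phi_j^m$ has derivative in $[1/2,2]$.

### 3.3 The tests and the objective function

A *test* is a pair $(\lambda,m)$, where $\lambda\in\mathbb R^n$ has zero sum, $\|\lambda\|_1\le2B$, and $0\le m\le M$ is its *stage*. Its *residual* at $x$ is $\lambda^T\phi^m(x)$. The point $x$ *passes* the test if

$$|\lambda^T\phi^m(x)|\le2\rho_{m+1}.$$

The tests are arranged in a list. The internal nodes are taken by decreasing depth, and a node $v$ of depth $h$ contributes two consecutive groups.

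- **Alignment tests.** For each leaf $j\ne j(v)$ below $v$, list $(e_j-e_{j(v)},m)$ for $m=0,1,\dots,hK$.
- **Main tests.** For each $i=1,\dots,B-1$ in turn, list $\big(\sum_c a_{ic}e_{j(v_c)},\,m\big)$ for $m=hK,\dots,hK+K$. This is called the main test $(i,m)$ of $v$.

Write the list as $(\lambda_t,m_t)$, $t=1,\dots,T$. Its length satisfies $T\le n^2$. A point *consults* a test if it passes all the earlier ones. With $\tau=\rho_{M+1}^2$, define

$$P_t(x)=|\lambda_t^T\phi^{m_t}(x)|+\rho_{m_t+1}\Big(\frac{\|x\|^2}{2n}-1\Big),\qquad f(x)=\max\Big\{0,\ \max_{1\le t\le T}\tau^tP_t(x)\Big\}.$$

**Proposition 3.2** *On the event $\mathcal B$, the function $f$ has the form (1) with scaling $\phi$, and $f^*=0$. A point with $f(x)\le2^{-n^8}$ passes every test. Near any point $x$, the function $f$ is the maximum of zero and of the terms whose tests $x$ consults.*

*Proof* Fix a test $(\lambda,m)$ and write $\rho=\rho_{m+1}$. For either sign,

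$$\pm\lambda^T\phi^m(x)+\frac{\rho\|x\|^2}{2n}=\pm\lambda^T\phi(x)+\sum_j q_j(x_j),\qquad q_j(t)=\frac{\rho t^2}{2n}\pm\lambda_j(\phi_j^m-\phi_j)(t).$$

By (3), $q_j''\ge\rho/(2n)$, $|q_j'|\le2\rho/n$, $\phi_j'\ge1/2$ and $|\phi_j''|\le1/8$. Hence $q_j''\phi_j'-q_j'\phi_j''\ge0$, which means that $q_j\circ\phi_j^{-1}$ is convex. So $g=f\circ\phi^{-1}$ is a maximum of convex functions, each with Lipschitz constant at most $\tau(2B+1)\le1$.

At the point $\phi^{-1}(0)\in X$, the residual has absolute value at most $2B\rho^{3/2}\le\rho/2$. Every $P_t$ is thus nonpositive there, and $f^*=0$.

Suppose that $t$ is the first test failed by $x$. Then $\tau^tP_t(x)>\tau^t\rho_{M+1}>2^{-n^8}$. Every later term is at most $4B\tau^{t+1}<\tau^t\rho_{M+1}$ throughout $X$, and so is inactive near $x$. ∎

The alignment tests have the following consequence.

**Lemma 3.3** *Assume $\mathcal B$. Suppose that $x$ consults a test $(\lambda,m')$ of a node $u$ of depth $h$, and let $1\le m\le\min\{m',hK\}$. Then $|x_j-x_{j(u)}|\le4\rho_m$ whenever $\lambda_j\ne0$. If $x$ consults a main test of $u$, then $|x_j-x_{j(u)}|\le4\rho_{hK+1}$ for all leaves $j$ below $u$.*

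*Proof* For $j\ne j(u)$, the point has passed the alignment test of the leaf $j$ at stage $m-1$ in the first case, and at stage $hK$ in the second. At these stages, the leaves $j$ and $j(u)$ share the same function, whose derivative is at least $1/2$. ∎

## 4 Analysis of the hard problems

### 4.1 A more informative blackbox

Fix an algorithm that makes $Q$ local evaluations, and fix its random choices. At each trial point $x$, reveal the following numbers, one at a time:

1. every coefficient $\xi_{u,m,p}$ whose cell is within distance $4\rho_m$ of some coordinate of $x$;
2. the residuals of the tests that $x$ consults, in the order of the list.

The coefficients determine how the residuals vary near $x$. So these numbers determine the germ at $x$ of the maximum of zero and the consulted terms, and we give this germ to the algorithm. On $\mathcal B$ it is the germ of $f$, by Proposition 3.2. If the algorithm receives an answer on which it is undefined, which can only happen outside $\mathcal B$, let its remaining trial points be the origin. Trial points generated at different times are regarded as distinct.

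Each revealed number is an affine function of $\xi$, selected on the basis of the earlier numbers. Given the past, it is therefore normal. Its standard deviation is the norm of the projection of its linear part on the orthogonal complement of the earlier linear parts. In particular, this deviation is at least $1/\|\xi'\|$ for any vector $\xi'$ on which the earlier linear parts vanish and the new one equals 1.

Call a revealed residual of stage $m\ge1$ *uncertain* if its conditional standard deviation is at least $\rho_m^{s+2}/\Lambda^3$. Let $\mathcal E$ be the event that

$$|\mu_0Z_0+\mu_1Z_1+\dots+\mu_rZ_r|>\rho_m^{s+3}\tag{4}$$

whenever $0\le r\le n$, $Z_0$ is an uncertain residual of stage $m$, the residuals $Z_1,\dots,Z_r$ were revealed before $Z_0$, and $\mu_0,\dots,\mu_r\in\mathcal M$.

**Lemma 4.1** $\Pr(\mathcal E)\ge1-\Lambda^5\rho_1$.

*Proof* Fix the positions of $Z_0,\dots,Z_r$ in the sequence of revealed residuals, and fix the multipliers. Condition on everything revealed before $Z_0$. If $Z_0$ is uncertain, the sum in (4) is normal with standard deviation at least $\rho_m^{s+2}/\Lambda^4$. So (4) fails with probability at most $\Lambda^4\rho_1$. The number of choices is at most $(QT|\mathcal M|+1)^{n+1}\le\Lambda$. ∎

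The rest of the analysis is deterministic. It concerns a completed run on which $\mathcal B$ and $\mathcal E$ hold.

### 4.2 Sites and clusters

Put $\gamma_m=30nQ\rho_m$. Fix an internal node $v$ of depth $h$, and abbreviate $x_{[c]}=x_{j(v_c)}$.

**Definition 4.2** Among the trial points that consult a main test of $v$, link $x$ and $x'$ when $|x_{[c]}-x'_{[c]}|\le\gamma_{hK+1}$ for some $c$. The connected components are the *sites* of $v$. A site is *solved* if one of its points passes all the tests of $v$.

Fix a site, and let $hK<m\le hK+K$. For each $c$, sort the values $x_{[c]}$ taken in the site, and split them at every gap larger than $\gamma_m$. The resulting groups are the *clusters of level $m$*. Each has diameter at most $Q\gamma_m$. Let $\mathcal K_m$ be the set of these clusters, with those of different children regarded as distinct. Its cardinality is nondecreasing in $m$.

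The aim is to show that $|\mathcal K_{hK+K}|\ge G$ when the site is solved. Since $G\le n$, we may assume in the rest of this subsection that every $\mathcal K_m$ has at most $n$ elements. Number them by indices in $\{1,\dots,n\}$.

For a point $x$ of the site, let $k^m(x)$ be the tuple of the level-$m$ clusters containing $x_{[1]},\dots,x_{[B]}$. Write

$$w_i^m(x)=w_i(k^m(x)),\qquad Z_i^m(x)=\sum_c a_{ic}\,\phi^m_{j(v_c)}(x_{[c]}).$$

Thus $Z_i^m(x)$ is the residual of the main test $(i,m)$. Let $O_m$ be the set of pairs $(x,i)$ such that $x$ belongs to the site and consults this test. Order these pairs by the time at which their residuals are revealed. A pair is *fresh* if its pattern $w_i^m(x)$ is outside the span of the patterns of the earlier pairs of $O_m$.

**Lemma 4.3** *If $(x,i)\in O_m$ is fresh, then $Z_i^m(x)$ is uncertain, and $x$ fails the main test $(i,m)$.*

*Proof* By Lemma 3.1(i), there is a vector $\delta=(\delta_C)_{C\in\mathcal K_m}$ that is orthogonal to the patterns of the earlier pairs and satisfies $\delta^Tw_i^m(x)=1$ and $\|\delta\|_\infty\le\Lambda^2$. We turn it into a perturbation $\xi'$ of the coefficients.

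Over the whole run, at most $10nQ$ coefficients of the layer $\psi_{v_c,m}$ are revealed. Let $C$ be a cluster of the child $c$. Each of the two open intervals of length $\gamma_m/2$ adjacent to the convex hull of $C$ contains at least $15nQ-2$ cells. Choose in each a cell whose coefficient is never revealed. Set the corresponding entry of $\xi'$ to $\delta_C/\rho_m^{s+2}$ for the left cell, and to its negative for the right cell. The intervals used for different clusters of one child are disjoint. Set all other entries to zero. Then

$$\|\xi'\|\le\sqrt{2n}\,\Lambda^2/\rho_m^{s+2}\le\Lambda^3/\rho_m^{s+2}.$$

Adding $\xi'$ to $\xi$ changes only the layers $\psi_{v_c,m}$. The change in $\psi_{v_c,m}$ has three properties:

(a) it equals $\delta_C$ on each cluster $C$ of the child $c$;

(b) it vanishes at the values $x'_{[c]}$ of the other sites of $v$, since they are farther than $\gamma_m$ from all values of this site;

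(c) it is constant within distance $4\rho_m$ of any coordinate of any trial point.

We check that no number revealed before $Z_i^m(x)$ changes. This is clear for the coefficients. The residual of a test $(\lambda,m')$ of a node $u$ can change only if $m'\ge m$ and $u$ shares a leaf with $v$. The tests of the strict ancestors of $v$, and the alignment tests of $v$, have stage at most $hK<m$.

If $u$ is a strict descendant of $v$, all its leaves lie below a single child of $v$. By Lemma 3.3 and (c), the layer changes by the same amount at all coordinates in the support of $\lambda$. The residual is unchanged because $\lambda$ has zero sum.

There remain the main tests $(i',m')$ of $v$ with $m'\ge m$, consulted by some $x'$. If $x'$ is in another site, (b) applies. Otherwise $(x',i')$ is an earlier pair of $O_m$, and by (a) the change is $\delta^Tw_{i'}^m(x')=0$.

The residual $Z_i^m(x)$ itself changes by $\delta^Tw_i^m(x)=1$. Hence it is uncertain. It does not matter that $\xi'$ was chosen from the completed run, since it only serves to bound a projection determined by the past. Finally, (4) with $r=0$ gives $|Z_i^m(x)|>\rho_m^{s+3}/\Lambda>2\rho_{m+1}$. ∎

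For $0\le i\le B-1$, define

$$W_i^m=\operatorname{span}\{w_l^m(x):(x,l)\in O_m,\ l\le i\},\qquad d_m(i)=\dim W_{B-1}^m-\dim W_i^m.$$

The following lemma is the central step. It shows that unpredictable failures of later tests cannot share their measurements of an earlier one.

**Lemma 4.4** *For $hK<m<hK+K$ and $1\le i\le B-1$,*

$$\dim W_i^{m+1}-\dim W_{i-1}^{m+1}\ge d_m(i).$$

*Proof* By Lemma 4.3, a point occurs in at most one fresh pair of $O_m$. Let $F$ be the set of points $x$ that occur in a fresh pair $(x,i_x)\in O_m$ with $i_x>i$. The patterns of all fresh pairs form a basis of $W_{B-1}^m$, and those with index at most $i$ lie in $W_i^m$. Hence $|F|\ge d_m(i)$.

Each $x\in F$ has passed all main tests of $v$ with index $i$, so $(x,i)\in O_{m+1}$. It is enough to show that the patterns $w_i^{m+1}(x)$, $x\in F$, are independent modulo $W_{i-1}^{m+1}$.

Suppose they are not. Adjoin a basis of $W_{i-1}^{m+1}$ chosen among its generating patterns, and extract a minimal dependent family

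$$w_{i_t}^{m+1}(x^t),\qquad (x^t,i_t)\in O_{m+1},\qquad t=0,\dots,r,$$

where necessarily $r\le n$. Its members with index $i$ come from a nonempty set $F'\subseteq F$. Let $l=\min\{i_x:x\in F'\}$. Lemma 3.1(ii) gives

$$\sum_{x\in F'}\mu_x\,w_l^{m+1}(x)=\sum_{t=0}^r\nu_t\,w_{i_t}^{m+1}(x^t),\qquad \mu_x\in\mathcal M,\quad|\nu_t|\le\Lambda.\tag{5}$$

We now evaluate this identity at the positions of the clusters. For a cluster $C\in\mathcal K_{m+1}$ of the child $c$, put $y_C=\phi^m_{j(v_c)}(\min C)$. For every point $x$ of the site and every index $i'$,

$$|y^Tw_{i'}^{m+1}(x)-Z_{i'}^m(x)|\le4BQ\gamma_{m+1}.$$

Since $(x^t,i_t)\in O_{m+1}$, the point $x^t$ has passed the main test $(i_t,m)$, and so $|Z_{i_t}^m(x^t)|\le2\rho_{m+1}$. Likewise, $|Z_l^m(x)|\le2\rho_{m+1}$ for each $x\in F'$ with $i_x>l$. Taking the inner product of (5) with $y$ therefore yields

$$\Big|\sum_{x\in F':\,i_x=l}\mu_xZ_l^m(x)\Big|\le2(n+1)\Lambda\,(4BQ\gamma_{m+1}+2\rho_{m+1})\le\Lambda^2\rho_{m+1}<\rho_m^{s+3}.$$

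The sum on the left has between 1 and $n+1$ terms. Each involves a revealed residual, and the last one revealed is uncertain by Lemma 4.3. This contradicts (4). ∎

**Proposition 4.5** *A solved site has at least $G$ clusters of level $hK+K$.*

*Proof* Summing the entries of a vector over the clusters of each child is a linear map that sends every $w_i^m(x)$ to $a_i$. In a solved site, every index $i$ occurs in $O_m$. Since the $a_i$ are independent, $W_i^m\ne W_{i-1}^m$. Hence $d_{hK+1}(i)\ge B-1-i$.

Summing Lemma 4.4 gives $d_{m+1}(i)\ge\sum_{l>i}d_m(l)$. By induction on $k$,

$$d_{hK+k}(i)\ge\binom{B-1-i}{k},\qquad 1\le k\le K.$$

It follows that $|\mathcal K_{hK+K}|\ge d_{hK+K}(0)\ge G$. ∎

### 4.3 Counting the evaluations

**Proposition 4.6** *On $\mathcal B\cap\mathcal E$, none of the $Q$ trial points passes every test.*

*Proof* For an internal node $v$, let $N_v$ be its number of solved sites. For a leaf $j$, let $N_j\le Q$ be the number of distinct values taken by $x_j$. We claim that

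$$\sum_{c=1}^BN_{v_c}\ge G\,N_v.\tag{6}$$

Let $v$ have depth $h$, and put $m=(h+1)K$. By Proposition 4.5, its solved sites contain at least $GN_v$ clusters of level $m$ in total. Two such clusters of the same child are more than $\gamma_m$ apart, whether or not they belong to the same site. This proves (6) when the children are leaves.

Otherwise, select one trial point contributing to each cluster of the child $c$. This point consults a test of $v$, so it has passed all tests of $v_c$ and lies in a solved site of $v_c$. By Lemma 3.3, the coordinate $x_{j(v_c)}$ differs by at most $\gamma_{m+1}+8\rho_{m+1}$ between two points linked at $v_c$. Within a site of $v_c$, it therefore varies by at most $2Q\gamma_{m+1}<\gamma_m$. The selected points thus lie in different solved sites, which proves (6).

If a trial point passed every test, the root would have a solved site. Then (6) would give

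$$nQ\ge\sum_{j=1}^nN_j\ge G^K\ge n^{K/2},$$

contradicting $Q\le n^{K/3}$. ∎

*Proof of Theorem 2.1* Write $N$ for the dimension in the theorem. Let $K$ be the largest integer for which $n=(s+4)^{K^2}$ satisfies $n^8\le N$. Then $n=N^{1/8-o(1)}$ and $K=\Theta(\sqrt{\log N})$. For large $N$ and some $c>0$ depending on $s$,

$$Q\ge N^{c\sqrt{\log N}},\qquad \rho_1\le2^{-N^{1/3}},\qquad 2^{-N}\le2^{-n^8}.$$

Add to the problem of Sect. 3 another $N-n$ variables that do not affect $f$, with the identity scaling. By (3) and Proposition 3.2, every $\xi\in\mathcal B$ gives a problem of the required class.

For each fixed outcome of the random choices of the algorithm, Propositions 3.2 and 4.6 show that accuracy $2^{-N}$ is not reached on $\mathcal B\cap\mathcal E$. Averaging over these choices and using Lemma 4.1, the probability of success given $\mathcal B$ is at most $\Lambda^5\rho_1/\Pr(\mathcal B)<1/2$. Some $\xi\in\mathcal B$ therefore has probability of success less than $1/2$. ∎

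## 5 Rougher and smoother scalings

### 5.1 Piecewise linear scalings

If the derivative of the scaling may jump, the problem is hard even at low accuracy, and even when the location of the jumps is known.

**Theorem 5.1** *Let $0<\theta\le1$. There is a family of problems (1) with $f(0)=0$ and $f^*\le-\theta\sqrt n/8$, in which each $\phi_j$ is linear on either side of 0 with slopes 1 and $1+\theta$ in some order, for which the following holds. Any randomized algorithm that receives only function values, and finds a point with $f(x)<0$ with probability at least $1/2$ on each problem of the family, needs at least $\frac12\exp(\theta^2n/128)$ evaluations.*

*Proof* Draw $\sigma$ uniformly from $\{-1,1\}^n$. Let $\phi_j(t)=(1+\theta)t$ if $\sigma_jt>0$, and $\phi_j(t)=t$ otherwise. Define

$$g(y)=\frac1{\sqrt n}\max\Big\{a^Ty:\ -1\le\sigma_ja_j\le\frac1{1+\theta}\ \text{ for all } j,\quad a^T\sigma\le-\frac{\theta n}8\Big\}.$$

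This function is convex and 1-Lipschitz, and $f(\sigma)\le-\theta\sqrt n/8$.

Fix $x$, and let $p$ be the number of indices with $\sigma_jx_j>0$. Without the last constraint, the maximum of $a^T\phi(x)$ is $\|x\|_1$. It is attained by taking $\sigma_ja_j=1/(1+\theta)$ at these $p$ indices and $\sigma_ja_j=-1$ at the others. This vector has $a^T\sigma\le p(2-\theta/2)-n$, so it satisfies the last constraint when $p\le n(1/2+\theta/16)$. By Hoeffding's inequality, $f(x)=\|x\|_1/\sqrt n$ except with probability at most $\exp(-\theta^2n/128)$.

Run the algorithm for $q$ evaluations on the function $\|x\|_1/\sqrt n$. Except with probability at most $q\exp(-\theta^2n/128)$, the run on $f$ is identical and sees no negative value. ∎

### 5.2 Analytic scalings

Bounds on finitely many derivatives do not give polynomial complexity, but bounds in the complex plane do. For $R\ge1$, let $E_R$ be the closed region bounded by the ellipse with foci $\pm1$ whose semi-axes sum to $1+1/R$.

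The algorithm uses the following poll, which is constructed in the appendix.

**Lemma 5.2** *Let $n\ge2$, $0<\theta\le1$ and $\gamma=\theta^2/(36n^{3/2})$. For any real function $F$ on the unit ball of $\mathbb R^n$, $O(n^2\theta^{-2}\log n)$ comparisons produce a point $p$ and a finite set $P$ in the ball, and a unit vector $a$, with two properties. First, $F(q)\le F(p)$ for all $q\in P$. Second, every unit vector $z$ with $z^T(q-p)\le\gamma$ for all $q\in P$ satisfies $\|z-a\|\le\theta$.*

Two classical facts are also needed.

- If a function is holomorphic and bounded by $L$ on $E_R$, its Chebyshev coefficients are bounded by $2L$. Its truncation at degree $d$ has error at most $2LR(1+1/R)^{-d}$ on $[-1,1]$ (Trefethen 2013, Theorems 8.1 and 8.2).
- For a unit vector $b\in\mathbb R^N$, the set $\{u:\|u\|\le1,\ b^Tu\le1/(2N)\}$ lies in an explicit ellipsoid whose volume is at most $e^{-1/(8(N+1))}$ times that of the unit ball. This is the shallow cut formula (Bland et al. 1981).

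**Theorem 5.3** *Let $n\ge2$ and $0<\epsilon<1$. Suppose that each $\phi_j$ in (1) extends holomorphically to a neighbourhood of $E_R$, with $1/\kappa\le|\phi_j'|\le\kappa$ on $E_R$, where $R$ and $\kappa$ are known. In exact arithmetic, a deterministic algorithm that only compares values of $f$ reaches accuracy $\epsilon$ with a number of evaluations polynomial in $n$, $R$ and $\log(\kappa/\epsilon)$.*

*Proof* Put $\zeta=\epsilon/(16\kappa\sqrt n)$ and $I=[-1+\zeta,1-\zeta]$. Let $x^*$ minimize $f$ on $I^n$, so that $f(x^*)\le f^*+\epsilon/16$. The algorithm searches for the functions

$$v_j(t)=\frac{\phi_j(x_j^*)-\phi_j(t)}{\phi_j'(t)}.$$

The function $v_j(t)-\zeta t$ is bounded by $4\kappa^2$ on $E_R$. Its Chebyshev truncation has error at most $\zeta/4$ for a known degree $d=O(R\log(nR\kappa/\epsilon))$. Collect the coefficients of these truncations in $c^*\in\mathbb R^N$, where $N=n(d+1)$. Then $\|c^*\|\le8\kappa^2\sqrt N$.

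For $c\in\mathbb R^N$, let $V(x)c$ be the vector whose $j$-th entry is the value of the $j$-th polynomial at $x_j$. Let $\mathcal T$ be the ball of radius $\zeta/(4\sqrt N)$ around $c^*$. For $c\in\mathcal T$, the $j$-th polynomial is within $\zeta/2$ of $v_j(t)-\zeta t$. It is thus within $2\zeta$ of $v_j$, nonnegative at the left end of $I$, and nonpositive at the right end.

Maintain an ellipsoid $\{\bar c+Ju:\|u\|\le1\}$ containing $\mathcal T$, starting from the ball of radius $9\kappa^2\sqrt N$ around the origin. If $\bar c$ violates one of the sign conditions, this linear condition supplies a cut. Otherwise, bisection in each variable gives $x\in I^n$ with $\|V(x)\bar c\|_\infty\le\zeta$, without evaluating $f$. Factor $V(x)J=HU$, where $H$ is $n\times n$ and $UU^T$ is the identity. Apply Lemma 5.2, with $\theta=1/(2N)$, to

$$F(q)=f(x+hHq),\qquad h=\frac{\gamma\zeta}{R^2(1+\|H\|)^2}.$$

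All poll points lie within $\zeta$ of $x$, and hence in $X$.

Let $\bar p=x+hHp$, and suppose that $f(\bar p)>f^*+\epsilon$. Take a subgradient $\sigma$ of $g$ at $\phi(\bar p)$ with $\|\sigma\|\le1$. Set $D=\operatorname{diag}(\phi_j'(x_j))$ and $z=H^TD\sigma$. For $c=\bar c+Ju\in\mathcal T$,

$$z^TUu=\sigma^TDV(x)(c-\bar c)\le\sigma^T(\phi(x^*)-\phi(x))+3\kappa\zeta\sqrt n\le f(x^*)-f(\bar p)+4\kappa\zeta\sqrt n\le-\frac\epsilon2.\tag{7}$$

In particular $\|z\|\ge\epsilon/2$.

The boundary of $E_R$ is at distance at least $1/(4R^2)$ from $[-1,1]$, so Cauchy's estimate gives $|\phi_j''|\le4\kappa R^2$ on this interval. For $q\in P$, the subgradient inequality and Taylor's formula give

$$0\ge F(q)-F(p)\ge h\,z^T(q-p)-4\kappa R^2h^2\|H\|^2.$$

Hence $z^T(q-p)\le4\kappa\zeta\gamma\le\gamma\|z\|$, and Lemma 5.2 shows that $a$ is within $\theta$ of $z/\|z\|$. By (7), every point of $\mathcal T$ satisfies $(U^Ta)^Tu\le1/(2N)$. This is a shallow cut.

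As long as accuracy $\epsilon$ is not reached, the ellipsoid keeps $\mathcal T$ and loses volume at the stated rate. This can last only $O(N^2\log(N\kappa/\epsilon))$ iterations, each using $O(n^2N^2\log n)$ evaluations. ∎

For example, suppose that the original variables range over $[e^{-L},e^L]$, and that the problem is convex after each is replaced by its logarithm or by an unknown power with exponent in $[-\alpha,\alpha]$. Writing each variable as $e^{Lt}$ gives, up to an affine normalization, $\phi_j'(t)=e^{\alpha_jLt}$ with $|\alpha_j|\le\alpha$. After $g$ is divided by its Lipschitz constant, Theorem 5.3 applies with $R=1$ and $\kappa=e^{2\alpha L}$.

## 6 Discussion

This work shows that knowing the scale of the variables cannot, in general, be replaced by learning it. Convex problems lose their polynomial evaluation complexity under an unknown smooth rescaling of each variable, however many derivatives are bounded. Analytic scalings with known bounds, which cover the usual logarithms and power laws, do not have this effect.

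Theorem 2.1 is an asymptotic worst-case statement about very high accuracy. It does not conflict with the gains that Audet et al. (2016) observe at practical budgets. Likewise, the polynomial in Theorem 5.3 has a high degree, and that algorithm is not proposed as a practical solver.

The exact complexity for smooth scalings is not determined here, and the exponent $\sqrt{\log n}$ is not claimed to be optimal. It arises because the number of bits of precision needed in Lemmas 3.1 and 4.1 grows with the number of clusters in a site. A construction that avoids this dependence could give a larger exponent.

## Appendix: Proofs of the technical lemmas

*Proof of Lemma 3.1* Treat the entries $a_{ic}$ with $c<B$ as indeterminates, and set $a_{iB}=-\sum_{c<B}a_{ic}$. Form the matrix whose rows are all the patterns. It has $n$ columns and at most $Bn^B$ rows. Let $\mathcal P$ be the set of its minors that are not identically zero, together with the constant 1. Then

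$$\log_2|\mathcal P|=O(nB\log n)=n^{1+o(1)}.$$

Each member of $\mathcal P$ has degree at most $n$ and integer coefficients, whose absolute values sum to at most $(2B)^n$.

Let $L=n|\mathcal P|+1$. The product of the members of $\mathcal P$ is a nonzero polynomial of degree less than $L$. It is therefore nonzero at some point $a$ whose coordinates lie in $\{1/L,2/L,\dots,1\}$. Fix this point. A minor vanishes at $a$ only if it vanishes identically, and every $p\in\mathcal P$ satisfies

$$1/\Lambda\le L^{-n}\le|p(a)|\le(2B)^n\le\Lambda.$$

Set $\mathcal M=\{\pm p(a):p\in\mathcal P\}$. The vectors $a_i$ have zero sum and $\|a_i\|_1\le2B$. They are independent because $\det(a_{ic})_{i,c<B}$ is a minor that is not identically zero.

For (i), choose a basis among the given patterns, adjoin $w$, and select columns that give a nonsingular square matrix. Solve for $\delta$ on these columns, and set its other entries to zero. By Cramer's rule, each entry is a ratio of minors, and so is at most $\Lambda^2$ in absolute value.

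For (ii), the $r+1$ patterns have rank $r$. Select $r$ columns on which they still have rank $r$. Let $p_t$ be $(-1)^t$ times the minor on these columns obtained by omitting the $t$-th pattern. Every coordinate of $\sum_tp_t\,w_{i_t}(k^t)$ is, up to sign, a determinant of order $r+1$. This determinant either has a repeated row or column, or is a minor that vanishes at $a$. In both cases it vanishes identically. Thus

$$\sum_{t=0}^rp_t\,w_{i_t}(k^t)=0\tag{8}$$

is an identity in the indeterminates. The numbers $\mu_t=p_t(a)$ are not all zero. By minimality none is zero, so they belong to $\mathcal M$.

Now replace $a_i$ by $a_i+\theta a_l$, keep the other vectors fixed, and differentiate (8) at $\theta=0$. The derivative of $w_{i_t}(k^t)$ is $w_l(k^t)$ if $i_t=i$, and zero otherwise. This gives (2), where $-\nu_t$ is the derivative of $p_t$. The point and the direction both have their free coordinates in $[0,1]$, so $|\nu_t|\le n(2B)^n\le\Lambda$. ∎

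*Proof of Lemma 5.2* Put $\beta=\theta/(3\sqrt n)$, so that $\gamma=\beta^2/(4\sqrt n)$. Start from the point $p$ among the $\pm e_j$ with the largest value of $F$. At each step, set $a=p/\|p\|$, complete it to an orthonormal basis $a,b_1,\dots,b_{n-1}$, and poll the set

$$P=\{(1-\beta^2)p\pm\beta\|p\|\,b_i:\ i=1,\dots,n-1\}.$$

If some $q\in P$ has $F(q)>F(p)$, replace $p$ by $q$. Otherwise stop. Also stop as soon as $\|p\|\le1/(2\sqrt n)$, and in that case return $P=\{\pm e_j\}$ instead. Each move multiplies $\|p\|^2$ by $1-\beta^2+\beta^4\le1-\beta^2/2$, so there are $O(\beta^{-2}\log n)$ steps. In both cases $F(q)\le F(p)$ on $P$.

If the second stopping rule applies, every unit vector $z$ has $z^T(q-p)\ge1/(2\sqrt n)>\gamma$ for some $q\in P$, and there is nothing to prove.

Otherwise $\gamma\le\beta^2\|p\|/2$, and the hypothesis on $z$ gives

$$|z^Tb_i|\le\beta\,(z^Ta+\tfrac12),\qquad i=1,\dots,n-1.$$

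Hence $z^Ta\ge-1/2$, and the component of $z$ orthogonal to $a$ has norm at most $\theta/2$. The latter bound gives $|z^Ta|\ge\sqrt3/2$, so $z^Ta$ is positive. Therefore $\|z-a\|^2\le2(1-(z^Ta)^2)\le\theta^2$. ∎
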